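# Stateless Random Walk Gradient Descent: The Price of Linear Convergence on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random walk optimization in which the agents store nothing and the whole optimizer state travels in a small token. We ask how many hops a high-accuracy solution then costs. The answer is given by an explicit functional $\Gamma$ of the commute-time metric. We construct a linearly convergent stateless method whose cost is bounded in terms of $\Gamma$ on every irreducible walk. On every reversible walk, we prove a lower bound that matches it up to logarithmic factors and a quasi-polynomial change in token size. This lower bound covers all methods that never return a wrong answer, and all linear aggregation schemes with bounded error.

The results reverse the usual ranking of networks. When the commute-time metric is doubling, a token of polylogarithmically many vectors is as fast as unlimited memory, up to logarithms. For each $\delta>0$ there are bounded-degree trees on which $n^{1+\delta}$ hops suffice. On bounded-degree expanders, every method with an $S$-bit token, $S\le n$, needs $\widetilde\Omega(n^2/S)$ hops.

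## 1. Introduction

Agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, wish to solve

$$\min_{\boldsymbol x\in\mathcal K}\ f(\boldsymbol x)=\frac1n\sum_{i=1}^nf_i(\boldsymbol x),\qquad \mathcal K\subseteq\mathbb R^d,\tag{1}$$

where only agent $i$ knows $f_i$. They communicate through a token that follows a random walk $i_1,i_2,\dots$ with transition matrix $\boldsymbol P$. Existing methods form two groups.

- (i) **Stateless agents.** The token carries the entire state. Examples are Markov chain gradient descent (Duchi et al., 2012; Sun et al., 2018) and the adaptive method of Sun, Li & Wang (2022), whose token holds three vectors. Their guarantees are polynomial in $1/\epsilon$.
- (ii) **Stateful agents.** Each agent keeps a gradient or a dual variable between visits (Mao et al., 2020; Hendrikx, 2022; Even, 2023). This removes the sampling noise, and the network then enters through its hitting time (Even, 2023).

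The difficulty for the first group is that the walk revisits agents, while an exact gradient counts each agent once. A checklist in the token solves this, but takes $n$ bits. Waiting for the agents in a fixed order takes only $O(\log n)$ control bits, but costs $\Theta(n^2)$ hops on a bounded-degree graph. For independent sampling, $\widetilde\Theta(n^2/S)$ hops is the optimal cost of an exact sum with $S$ bits (Raz & Zhan, 2020; Dinur, 2024). Sun et al. (2022) left lower bounds for their method, and the role of local iterations, as open problems. These considerations lead to the following question.

*On a given network, how fast can a small token reach high accuracy? When is it as fast as unlimited memory?*

Dependence between consecutive samples turns out to help. If the walk tends to exhaust a region before leaving it, the token can reuse one short checklist in every region and at every scale. We show that this reuse accounts for essentially all that dependence can offer.

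### 1.1. Notation

Let $\pi$ be the stationary distribution. The commute time $\kappa(u,v)$ is the expected time to go from $u$ to $v$ and back. It is a metric, and for $u\ne v$ (Aldous & Fill, 2002, Corollary 2.8),

$$\mathbb P_u(\text{hit }v\text{ before returning to }u)=\frac1{\pi_u\kappa(u,v)}.\tag{2}$$

In particular $1/\pi_u\le\kappa(u,v)$. All distances below are commute times. Put

$$\Delta=\max_{u,v}\kappa(u,v),\qquad \ell=\lceil\log_2(n\Delta)\rceil,\qquad A=12\ell^2 .$$

The maximal hitting time lies in $[\Delta/2,\Delta]$. For $V\subseteq\mathcal V$, let $\operatorname{sep}(V)$ be the least distance between distinct points of $V$. The *depth* of $V$ is the largest number of distance scales seen from one of its points:

$$\operatorname{dep}(V)=\max_{u\in V}\big|\{\lceil\log_A\kappa(u,v)\rceil:\ v\in V\setminus\{u\}\}\big|\ \le\ \ell .$$

The central quantity of this paper is, for $\beta\ge1$,

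$$\Gamma(\beta)=\max_{V\subseteq\mathcal V,\ |V|\ge2}\ \frac{|V|\operatorname{sep}(V)}{\beta^{\operatorname{dep}(V)}} .$$

It satisfies $\Gamma(\beta)\le n\Delta$ and $\Gamma(a\beta)\le\Gamma(\beta)/a$ for $a\ge1$. Every point of a set $Z$ with $|Z|\ge2$ is at distance at least $\operatorname{diam}(Z)/2$ from another point of $Z$. Hence

$$Z'\subseteq Z,\quad \operatorname{diam}(Z')\le\operatorname{diam}(Z)/(2A)\quad\Longrightarrow\quad\operatorname{dep}(Z')\le\operatorname{dep}(Z)-1.\tag{3}$$

The *local time* of $v$ in a time interval $J$ is $\lambda_v(J)=|\{t\in J:i_t=v\}|/\pi_v$, so $\sum_v\pi_v\lambda_v(J)=|J|$. The letters $c,C$ denote positive absolute constants, and $\log$ has base two. A tilde hides polylogarithmic factors.

### 1.2. Cached random walk aggregation

The basic routine computes $\sum_v\boldsymbol y_v$, where agent $v$ holds $\boldsymbol y_v$. In optimization, $\boldsymbol y_v$ is a rounded gradient at the point carried by the token. Fix an integer $k\ge1$ and set

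$$\beta=\ell^k,\qquad B=2A\beta^2,\qquad g=2k+9 .$$

**Clusters.** Let $h\le\ell$ be the least integer with $A^h\ge2\Delta$. A *hierarchy* on a set of agents is a sequence of nested partitions, at levels $0,\dots,h$, with these properties:

- Level $h$ consists of a single root cluster.
- Level-$j$ clusters have diameter at most $A^j/2$.
- Distinct level-$j$ clusters are more than $A^{j-1}$ apart.

Level-$0$ clusters are singletons. Lemma A.1 divides $\mathcal V$ into at most $\ell$ sets that carry hierarchies. These sets are summed one after another.

**Tasks.** Each cluster $Z$ is partitioned into $N(Z)$ *tasks*. A level-$0$ cluster is a single task. For a higher cluster $Z$, divide the tasks of each child $Z'$ into $\lceil N(Z')/A\rceil$ ordered *lanes* of at most $A$ tasks each. Put

$$N(Z)=\max\Big\{\max_{Z'}\lceil N(Z')/A\rceil,\ \Big\lceil\frac1B\sum_{Z'}\lceil N(Z')/A\rceil\Big\rceil\Big\}.\tag{4}$$

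Deal the lanes cyclically, child by child, into $N(Z)$ groups. These groups are the tasks of $Z$. Each has at most $B$ lanes, and its lanes come from distinct children.

**Records.** The *record* of a task stores a position in each lane, together with the sum over the subtasks already passed. A missing record means that all lanes are at their start and the sum is zero.

One root task is *current* at a time. In each unfinished lane of a current task, the subtask at the recorded position is also current. Each cluster therefore has at most one current task. Agent $v$ is *due* if the level-$0$ task $\{v\}$ is current.

**Algorithm 1** Cached Random Walk Aggregation

> **Initialization:** no records; total $=\boldsymbol 0$; the first root task is current.
>
> **for** $t=1,2,\dots$
>
> **step 1:** let $v=i_t$. If $v$ is not due, go to step 5.
>
> **step 2:** for each $j<h-g$, delete the level-$j$ records outside the level-$(j+g)$ cluster of $v$.
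>
> **step 3:** the task $\{v\}$ finishes with value $\boldsymbol y_v$. Whenever a task finishes, add its value to its parent's record and advance its lane. If all lanes of the parent are now finished, the parent finishes with its recorded sum, and its record is removed.
>
> **step 4:** if a root task has finished, add its value to the total and make the next root task current. Stop after the last one.
>
> **step 5:** send the token to $i_{t+1}$.
>
> **end for**

Step 2 throws away unfinished work that the walk has left behind. The hierarchy and tasks depend only on $\boldsymbol P$ and $k$. Each agent needs only a read-only label of $O(\ell^2)$ bits that describes its ancestors.

### 1.3. Comparison with existing theoretical works

| References | Agents | Walks | Guarantee |
|---|---|---|---|
| Duchi et al. (2012); Sun et al. (2022); Dorfman & Levy (2022) | stateless | general | polynomial in $1/\epsilon$ |
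| Even (2023) | stateful | general | gradient descent rate, slowed by $\widetilde O(\Delta)$ |
| Fixed order, using Aleliunas et al. (1979) | stateless | bounded degree | $O(n^2)$ hops per exact sum |
| Raz & Zhan (2020); Dinur (2024) | stateless | i.i.d. | $\widetilde\Omega(n^2/S)$ hops per exact sum |
| This paper, upper bound | stateless | irreducible | $\widetilde O(\Delta+\Gamma)$ hops per exact sum |
| This paper, lower bound | stateless | reversible | $\Omega(\Delta+\Gamma)$ hops per exact sum |

Table 1. The argument of $\Gamma$ depends on the token size; see Section 3.

The closest works are those of Raz & Zhan (2020) and Dinur (2024). They treat zero error and bounded error, respectively, under independent sampling. Theorem 3.1 shows that their quadratic tradeoff fails for reversible walks, by a factor of almost $n$.

A lower bound for general walks therefore needs a different argument. Following Raz & Zhan, we track the set of agents that the token has accounted for. We then show that a reversible walk is exponentially unlikely to work through a prescribed set in separate bursts. Applying this fact at every scale produces $\Gamma$.

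### 1.4. More related works

**Restricted optimization.** Arjevani et al. (2020) study finite sums whose indices are hidden. Marsden et al. (2022) prove memory lower bounds in terms of the dimension. Here the indices are visible, and the hard instances have dimension one.

**Random walks.** The hierarchy uses ball growing (Awerbuch, 1985; Bartal, 1996). Lemma A.2 is a variant of a local time estimate of Kahn et al. (2000). Lemma B.3 is related to the theorem that linear cover time is exponentially unlikely (Benjamini et al., 2013; Dubroff & Kahn, 2021). Appendix C uses the soft local time idea of Popov & Teixeira (2015).

### 1.5. Our contributions

- We give a stateless, linearly convergent method for every irreducible walk.
- We prove a nearly matching lower bound on every reversible walk. This yields a necessary and sufficient condition for small tokens to match unlimited memory.
- We prove a lower bound for arbitrary methods with errors, including adaptive ones with unlimited local computation. It is tight up to logarithms on expanders and on tori of dimension at least three.

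## 2. Assumptions

**Assumption 1:** *$\boldsymbol P$ is irreducible, and the walk does not depend on the token.*

**Assumption 1′:** *Assumption 1 holds, and $\pi_u\boldsymbol P_{u,v}=\pi_v\boldsymbol P_{v,u}$ for all $u,v$.*

Assumption 1′ covers simple and Metropolis walks on all connected undirected graphs. Costs are measured from the worst starting agent.

**Assumption 2:** *The token has $S$ bits, and the agents keep nothing between visits. At hop $t$, the token is updated by an arbitrary randomized rule, which may depend on $t$, $i_t$, $\boldsymbol P$ and all of $f_{i_t}$. Stopping and the output are determined by the token.*

This includes the first- and zeroth-order methods of Sun et al. (2022) in finite precision, with any number of local steps. A method is *certified* if, on every instance, it stops with an $\epsilon$-optimal point with probability one.

We also consider *linear schemes*. These have $S$ control bits, which evolve as in Assumption 2 but without access to the data, and $R$ registers in $\mathbb R^d$ of unlimited precision, initially zero. Each hop replaces the registers by linear combinations of the registers and $\boldsymbol y_{i_t}$. The scalar coefficients depend on $t$, $i_t$, the control bits and fresh randomness. A run is *exact* if its first register ends equal to $\sum_v\boldsymbol y_v$, identically in the data.

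**Assumption 3:** *$\mathcal K$ is convex and compact with Euclidean diameter $D$, and $\|\nabla f_i\|\le L$ on $\mathcal K$. The function $f$ is $\mu$-strongly convex on $\mathbb R^d$ with $L_H$-Lipschitz gradient.*

The lower bounds use only the instances

$$f_i(x)=\tfrac12(x-a_i)^2,\qquad \mathcal K=[0,1],\qquad \boldsymbol a\in\{0,1\}^n.\tag{5}$$

## 3. Main Theory

### 3.1. Upper bound

**Theorem 3.1.** *Let Assumption 1 hold, let $k\ge1$ be an integer, and let each $\boldsymbol y_v\in\mathbb Z^d$ have $p$-bit entries. There is a stateless method with a token of $\ell^{O(k^2)}dp$ bits that always returns $\sum_v\boldsymbol y_v$. Its expected number of hops is*

$$O\big(\ell^8(\Delta+\Gamma(\ell^k))\big).$$

**Corollary 3.2.** *Under Assumptions 1 and 3, a certified stateless method solves (1) to accuracy $\epsilon$ in*

$$O\Big(\ell^8\big(\Delta+\Gamma(\ell^k)\big)\frac{L_H}{\mu}\log\Big(2+\frac{LD}{\epsilon}\Big)\Big)$$

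*expected hops. Its token holds $\ell^{O(k^2)}$ vectors. The bit length of their entries is logarithmic in $n$, $d$, $1/\epsilon$ and the problem constants.*

The same routine can supply full gradients to other first-order methods, whether accelerated, adaptive or nonconvex.

### 3.2. Lower bound

**Theorem 3.3.** *Let Assumption 1′ hold. Suppose that one of the following exists.*

- *(a) A certified method under Assumption 2 that solves all instances (5) to accuracy $\epsilon<1/(8n^2)$ in at most $K$ expected hops. In this case put $R=0$.*
- *(b) A linear scheme with $S$ control bits and $R$ registers that is exact after $K$ hops with probability at least $1/2$.*

*Then*

$$K\ \ge\ \max\Big\{\frac\Delta4,\ \Gamma\big((S+R+\ell)^{C\log^2\ell}\big)\Big\}.$$

When $\Delta$ is polynomial in $n$, the exponent $\log^2\ell$ is $O((\log\log n)^2)$.

Let $T(S)$ be the optimal expected cost of a certified $S$-bit method on (5), with $\epsilon=1/(10n^2)$. With unlimited memory this cost is essentially the cover time, which lies between $\Delta/2$ and $O(\Delta\log n)$. Along a family of walks, call a quantity *small* if it is at most $2^{(\log\ell)^{O(1)}}$.

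**Corollary 3.4.** *For every walk satisfying Assumption 1′ and every $S\ge\ell^C$,*

$$c\Big(\Delta+\Gamma\big(S^{C\log^2\ell}\big)\Big)\ \le\ T(S)\ \le\ C\ell^8\Big(\Delta+\Gamma\big(2^{c\sqrt{\log S\,\log\ell}}\big)\Big).$$

*In particular, a small token comes within a small factor of unlimited memory if and only if $\Gamma(\beta)\le\Delta$ for some small $\beta$.*

The display combines Theorems 3.1 and 3.3. The last statement follows from it and from $\Gamma(a\beta)\le\Gamma(\beta)/a$.

## 4. Extension to Arbitrary Methods with Errors

Stochastic gradient methods are not certified, and adaptive ones are not linear. The next bound applies to them as well.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold with $S\ge\ell$. Let $V\subseteq\mathcal V$, $|V|\ge2$, and an integer $b\ge1$ satisfy*

$$\mathbb P_u(\text{hit }v\text{ within }b\text{ steps})\le c/\ell\qquad\text{for all distinct }u,v\in V.$$

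*If the output after $K$ hops has $\mathbb E[f(\hat x)-\min f]\le1/(80n^2)$ on all instances (5), then*

$$K\ge b\,\big(c|V|/S-1\big).$$

## 5. Examples

On a graph of bounded degree, consider the lazy walk that crosses each incident edge with probability $1/(2\deg_{\max})$. Its stationary distribution is uniform, and $\kappa(u,v)$ is $\Theta(n)$ times the effective resistance. Waiting for the agents in depth-first order always gives an exact sum in $O(n^2)$ expected hops.

### 5.1. Doubling networks

Suppose that every set can be covered by $O(1)$ sets of half its diameter. Then every set $Z$ is covered by $\ell^k$ sets of diameter at most $\operatorname{diam}(Z)/(2A)$, for some constant $k$. By (3) and induction, $|V|\le\ell^{k\operatorname{dep}(V)}$ for all $V$. Thus $\Gamma(\ell^k)\le\Delta$, and a polylogarithmic token needs only $\widetilde\Theta(\Delta)$ hops.

Standard resistance estimates (see Barlow, 1998) give two examples.

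- On the Sierpiński gasket graph, $\Delta=\Theta(n^{\log_35})$, where $\log_35\approx1.465$.
- The Vicsek tree in $q$ dimensions has $\Theta((2^q+1)^j)$ vertices and graph diameter $\Theta(3^j)$ at generation $j$. Hence $\Delta=\Theta(n^{1+1/\log_3(2^q+1)})$, and the exponent tends to $1$ as $q$ grows.

### 5.2. Networks with short hitting times

On the two-dimensional torus and the complete binary tree, all commute times lie between $n$ and $O(n\log n)$. Hence $\operatorname{dep}(\mathcal V)=O(1)$ and $\Gamma(\beta)\ge n^2/\beta^{O(1)}$. Certified methods and linear schemes with small tokens therefore need $n^{2-o(1)}$ hops, although unlimited memory needs only $\widetilde O(n)$.

### 5.3. Expanders and higher-dimensional tori

Let $u,v$ be at graph distance $r$. On an expander with second eigenvalue $\sigma<1$,

$$\sum_{t\le b}\boldsymbol P^t_{u,v}\le \frac bn+\frac{\sigma^r}{1-\sigma}.$$

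On a torus of fixed dimension $q\ge3$, the same sum is $O(b/n+r^{2-q})$. In both cases Theorem 4.1 applies with $b=\Omega(n/\ell)$ and a separated set of $n/\ell^{O(1)}$ agents.

The bound $\Omega(n)$ is immediate, and checklists of $\Theta(S)$ agents give $\widetilde O(n^2/S)$. So for $C\ell\le S\le n$, the complexity over all methods is $\widetilde\Theta(n^2/S)$.

Sun et al. (2022) ran their experiments on rings and 3-regular expanders. For a polylogarithmic token at high accuracy, these two families have the same complexity, $\widetilde\Theta(n^2)$. The networks of Section 5.1 are polynomially faster than both.

## 6. Concluding Remarks

The cost of high accuracy for a small token is governed by the multiscale geometry of commute times, and faster mixing need not reduce it. The results assume exact local gradients and a walk that the token cannot steer. The upper bound also uses labels computed from $\boldsymbol P$.

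Three questions remain open. 1) Does Theorem 3.3 hold for all nonlinear methods with bounded error? Theorem 4.1 does not give a tight bound on the two-dimensional torus. 2) Can the quasi-polynomial gap in token size be closed? 3) Can the upper bound be attained without knowing the network?

---

# Supplementary Materials

Throughout, the *horizon* is the time interval $[1,2^{\ell+1}]$. Note that $\ell\ge2$ and $n,\Delta\le2^{\ell-1}$.

## A. Proofs of the Upper Bounds

### A.1. Technical lemmas

These lemmas need only Assumption 1.

**Lemma A.1.** *$\mathcal V$ can be partitioned into at most $\ell$ sets, each of which carries a hierarchy.*

**Lemma A.2.** *With probability at least $9/10$, for all $u,v$ and all intervals $J$ in the horizon,*

$$\lambda_v(J)\le(1+1/\ell)\lambda_u(J)+10\ell^2\kappa(u,v).\tag{6}$$

**Lemma A.3.** *Suppose that $\operatorname{diam}(F)\le\rho/2$ and that every point of $F$ is at distance at least $\rho$ from $x$. Then an excursion from $x$ hits $F$ with probability at most $2/(\pi_x\rho)$.*

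**Lemma A.4.** *The number $N$ of root tasks of any hierarchy satisfies $NA^h\le C\ell^4(\Delta+\Gamma(\beta))$.*

### A.2. Proof of Theorem 3.1

**Correctness and size.** A record always holds the sum over the subtasks that precede its lane positions. So a task can finish only with its true sum.

When step 2 deletes a record, it also deletes the records of all descendants of that task. Hence only current tasks have records. All level-$j$ records lie in one cluster of level $\min\{j+g,h\}$, so there are at most $B^g$ of them. The token therefore needs $\ell^{O(k^2)}dp$ bits.

**Attempts.** Consider one hierarchy with at least two agents; a single agent is simply waited for. Say that a level-$j$ task is *evicted* when the walk visits a due agent outside the task's level-$(j+g)$ cluster. Tasks with $j+g\ge h$ are never evicted.

Each root task has one *attempt*, which is the period during which it is current. Within an attempt of a task, the time of each unfinished lane is divided into consecutive attempts of its subtasks, as follows.

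- An attempt begins with the subtask and its descendants in their initial state.
- It is *launched* at the first visit to a due agent of the subtask.
- It ends when the subtask finishes, at the first eviction after launch, or when the parent's attempt ends.

Define $\tau_0=0$ and $\tau_j=(1+1/\ell)^2A\tau_{j-1}+11\ell^2A^j$. Since $h\le\ell$, we have $\tau_j\le82\ell^3A^j$. Call a level-$j$ attempt $J$, launched at $x$, *unlucky* if it ends by eviction and $\lambda_x(J)\le\tau_j$.

**Unlucky attempts are rare.** Condition on the history through the launch of a level-$j$ attempt at $x$, where $j+g<h$. Let $Z^*$ be the level-$(j+g)$ cluster of $x$.

For each $i$ with $j+g\le i<h$, the level-$(i+1)$ ancestor task has at most $B$ lanes besides the lane containing $x$. The current task of each such lane lies in at most $B$ clusters of level $i-1$. Each of these clusters has diameter at most $A^{i-1}/2$ and is more than $A^{i-1}$ from $x$. Let $F$ be the union of these clusters over all $i$.

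Until our task finishes or a due agent outside $Z^*$ is visited, none of these other lanes moves. So an eviction that ends the attempt must occur in $F$. If the attempt is unlucky, this happens during the first $\lfloor\pi_x\tau_j\rfloor$ excursions from $x$. By Lemma A.3, the conditional probability is at most

$$\tau_j\sum_{i\ge j+g}\frac{2B^2}{A^{i-1}}\le328\,\ell^3B^2A^{1-g}\le\frac1{4A}.$$

The last step uses $B\le A^{k+2}$ and $1312\ell^3\le A^3$.

Fix a cluster $Z'$ and a time at which a parent attempt with a lane in $Z'$ begins. The probability that at least $6\ell$ of the lane's first $A+6\ell$ attempts are unlucky is at most

$$\Big(\frac{A+6\ell}{4A}\Big)^{6\ell}\le2^{-6\ell}.$$

There are at most $n\ell\,2^{\ell+1}$ choices of cluster and time in the horizon. So with probability at least $4/5$, none of these events occurs and (6) holds. Assume this from now on.

**Length of attempts.** We claim that if $J$ is the part of a level-$j$ attempt inside the horizon, and its cluster $Z$ has at least two agents, then

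$$\lambda_z(J)\le\tau_j\qquad\text{for all }z\in Z.\tag{7}$$

We use induction on $j$; the case $j=0$ is vacuous. Let $J'$ be $J$ without its last hop. Some lane is unfinished throughout $J'$. Let $Z'$ be its cluster and choose $z'\in Z'$.

- If $Z'=\{z'\}$, then $z'$ is due throughout $J'$, so $\lambda_{z'}(J')=0$.
- Otherwise, by induction, each evicted attempt in this lane is unlucky. At most $A$ of its attempts are not evicted. Hence at most $A+6\ell\le(1+1/\ell)A$ attempts cover $J'$, and $\lambda_{z'}(J')\le(1+1/\ell)A\tau_{j-1}$.

Now apply (6) to $z'$ and $z$. The last hop adds at most $1/\pi_z\le A^j$ to the local time of $z$. This proves (7).

**Total time.** By (7), a fixed agent of the root cluster accumulates local time at most $N\tau_h$ during the part of the run inside the horizon. By (6) and $\sum_v\pi_v\lambda_v(J)=|J|$, that part has length at most $2N\tau_h+10\ell^2\Delta$. By Lemma A.4, this is less than

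$$K_0=C\ell^7(\Delta+\Gamma(\beta)).$$

If $K_0\le n\Delta$, then $K_0$ lies inside the horizon. So from any start, the run ends within $K_0$ hops with probability at least $4/5$. Restart it whenever this deadline passes. If $K_0>n\Delta$, wait for the agents in a fixed order instead, which takes $O(n\Delta)$ expected hops. Summing over at most $\ell$ hierarchies completes the proof. ∎

### A.3. Proof of Corollary 3.2

Run projected gradient descent with step $1/L_H$. Each exact step contracts the distance to the minimizer by a factor $1-\mu/L_H$.

The token stores a rounded iterate. Each agent evaluates its gradient at the projection of that iterate onto $\mathcal K$ and rounds the result. Theorem 3.1 sums these vectors exactly. If rounding perturbs each step by at most $\zeta$, then after $M$ steps the distance to the minimizer is at most

$$(1-\mu/L_H)^MD+\zeta L_H/\mu$$

on every run. Choose $M$ and $\zeta$ so that both terms are at most $\epsilon/(2L)$. ∎

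## B. Proof of the Lower Bound on Every Reversible Walk

### B.1. Technical lemmas

A *ledger* of length $K$ in a family $\mathcal C$ of subsets of $\mathcal V$ is a sequence $C_0,\dots,C_K\in\mathcal C$ such that

$$C_0=\emptyset,\qquad C_K=\mathcal V,\qquad C_t\setminus C_{t-1}\subseteq\{i_t\}.$$

The sets need not be nested.

**Lemma B.1.** *In either case of Theorem 3.3, suppose $K\le n\Delta$. Then there is a deterministic family $\mathcal C$ with $\log|\mathcal C|=O(S+(R+1)\ell)$ that contains a ledger of length at most $2K$ with probability at least $2/5$.*

Fix $U\subseteq\mathcal V$ with $|U|\ge2$, and a time $t$. An *arrival* is a visit to $U$ after time $t$ that is either the first such visit or is at a different agent from the preceding one. Let $n_u(J)$ be the number of arrivals at $u$ during $J$.

**Lemma B.2.** *Let Assumption 1′ hold and let $x>0$. With probability at least $1-e^{-x}$, every interval $J=(t,t']$ satisfies*

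$$\sum_{u\in U}n_u(J)\le1+x+\frac{4|U|}{\operatorname{sep}(U)}\max_{u\in U}\lambda_u(J).$$

Let $\alpha>0$ be a sufficiently small absolute constant. Call $U'\subseteq U$ *$q$-swept* if there exist

- an interval $J$ after $t$ and inside the horizon,
- disjoint subintervals $J_1,\dots,J_q$ of $J$, and
- a partition of $U'$ into sets $U_1,\dots,U_q$ of equal size,

such that all but an $\alpha$ fraction of the agents of $U'$ satisfy

$$n_u(J_j)\ge(1-\alpha)\,n_u(J)>0,\qquad\text{where }u\in U_j.\tag{8}$$

**Lemma B.3.** *Let Assumption 1′ hold. For fixed $U,U',t,q$, the probability that $U'$ is $q$-swept is at most $2^{C\ell-cq}$.*

### B.2. Proof of Theorem 3.3

A successful run must visit every agent. So the maximal hitting time is at most $2K$ in both cases, which gives $K\ge\Delta/4$.

Since $\Gamma\le n\Delta$, we may assume $K\le n\Delta$. Take $\mathcal C$ from Lemma B.1, put $s=\ell+\lceil\log|\mathcal C|\rceil$, and fix $V$ with $r=\operatorname{sep}(V)$. For sufficiently large integer constants $C_1,C_2$, define

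$$H=\lceil C_1\log\ell\rceil,\qquad q_j=(C_2s^2)^{j+1},\qquad Q=\prod_{j=0}^{H-1}q_j=s^{O(\log^2\ell)}.$$

**Step 1: a deterministic collection of test sets.** Given $Z\subseteq V$ of diameter $\rho>0$ and $C',C''\in\mathcal C$, put $W=(Z\cap C'')\setminus C'$. By a fixed rule, choose a maximal subset of $W$ whose pairwise distances exceed $\rho/(4A)$. Call it the *net* of $W$. For each net point $x$, the set

$$\{v\in W:\kappa(x,v)\le\rho/(4A)\}$$

is a *successor* of $Z$. These successors cover $W$. By (3), each has smaller depth than $Z$.

Call $V$ and all its iterated successors *admissible*. Whenever a net in this construction has at least $Q$ points, declare its first $Q$ points a *test set*. Each test set is determined by $O(\ell)$ agents and members of $\mathcal C$. So there are $2^{O(s^2)}$ test sets.

A test set is its own *piece of order* $0$. A piece of order $j+1$ is obtained from a piece of order $j$ by intersecting with one member of $\mathcal C$ and removing fewer than $q_j$ others. Counting also the choices of the test set and of a start time $t$, the number of pieces of order $j$ is at most

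$$2^{O(s^2)+O(s)\sum_{i<j}q_i}=2^{O(q_j/C_2)}.$$

By union bounds, each of the following events has probability at least $9/10$.

1. Inequality (6) holds throughout the horizon.
2. The conclusion of Lemma B.2 holds for all test sets and start times, with $x=O(s^2)\le Q$.
3. For every test set, start time and $j<H$, no piece of order $j$ is $q_j$-swept.

Hence some realization satisfies all three events and has a ledger. Fix this realization. The rest of the proof is deterministic.

**Step 2: a test set cannot enter the ledger quickly.** We show that there are no test set $U$, interval $J=(t,t']$ and number $\rho$ such that

$$U\subseteq C_{t'}\setminus C_t,\qquad\operatorname{sep}(U)>\frac{\rho}{4A},\qquad\max_{u\in U}\lambda_u(J)\le20\ell^2\rho.\tag{9}$$

Suppose that they exist. By event 2, the average of $n_u(J)$ over $U$ is $O(\ell^4)$.

We split $(U,J)$ recursively. Consider a piece $U'$ of order $j<H$ with interval $(t_0,t_*]$, such that $U'\subseteq C_{t_*}\setminus C_{t_0}$. Put $W_0=U'$. For $i=1,\dots,q_j$, let $t_i$ be the first time after $t_{i-1}$ at which $|W_{i-1}\cap C_{t_i}|=|U'|/q_j$, and set

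$$U_i=W_{i-1}\cap C_{t_i},\qquad W_i=W_{i-1}\setminus C_{t_i},\qquad J_i=(t_{i-1},t_i].$$

Such a time $t_i\le t_*$ exists. Indeed, the intersection is empty at time $t_{i-1}$, grows by at most one element per hop, and equals $W_{i-1}$ at time $t_*$. The sets $U_i$ are pieces of order $j+1$, they have equal size, and $U_i\subseteq C_{t_i}\setminus C_{t_{i-1}}$.

Every $u\in U_i$ is visited during $J_i$. The left endpoint of $J_i$ is either $t$ or a time at which the walk is in $U\setminus U_i$. So the first visit to $u$ during $J_i$ is an arrival, and $n_u(J_i)\ge1$.

Let $n_u^{(j)}$ be the number of arrivals at $u$ in the interval of its order-$j$ piece. Then $n_u^{(0)}\ge\dots\ge n_u^{(H)}\ge1$. By event 3, more than an $\alpha$ fraction of each order-$j$ piece has $n_u^{(j+1)}<(1-\alpha)n_u^{(j)}$. So the average of $\ln n_u^{(j)}$ over $U$ drops by at least $\alpha^2$ at each order. By Jensen's inequality,

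$$H\alpha^2\le\frac1Q\sum_{u\in U}\ln n_u(J)\le\ln(C\ell^4).$$

This is false for large $C_1$, so (9) is impossible.

**Step 3: induction on depth.** Put $\beta=40\ell^2Q$. Let $Z$ be admissible with $Z\subseteq C_{t'}\setminus C_t$. Let $\theta\ge\max\{r,\operatorname{diam}Z\}$ be a bound on the local time of every agent of $Z$ during $(t,t']$. We claim that

$$|Z|\le(\theta/r)\,\beta^{\operatorname{dep}(Z)}.\tag{10}$$

This is clear for a singleton. Otherwise let $\rho=\operatorname{diam}Z\ge r$ and choose $z\in Z$. Cut $(t,t']$ into windows, ending each window as soon as the local time of $z$ in it reaches $\rho$. There are at most $2\theta/\rho$ windows. In each of them $z$ has local time at most $2\rho$, because $1/\pi_z\le\rho$. By (6), every agent of $Z$ has local time at most $\theta'=20\ell^2\rho$ in each window.

For a window $(t_1,t_2]$, put $W=(Z\cap C_{t_2})\setminus C_{t_1}$. These sets cover $Z$. By Step 2, the net of each $W$ has fewer than $Q$ points. Apply the induction hypothesis to each resulting successor, with its window and the bound $\theta'$. This gives

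$$|Z|\le\frac{2\theta}\rho\cdot Q\cdot\frac{20\ell^2\rho}r\,\beta^{\operatorname{dep}(Z)-1},$$

which is (10).

**Step 4: conclusion.** Over the whole ledger, some agent has local time at most $2K$. By (6), all local times are at most $\theta=4K+10\ell^2\Delta\le41\ell^2K$. Applying (10) to $V$ gives

$$\frac{|V|\operatorname{sep}(V)}{\beta^{\operatorname{dep}(V)}}\le41\ell^2K.$$

Since $V$ was arbitrary, $K\ge\Gamma(41\ell^2\beta)$. Finally, $41\ell^2\beta\le(S+R+\ell)^{C\log^2\ell}$. ∎

## C. Proof of the Lower Bound with Errors

### C.1. Technical lemmas

**Lemma C.1.** *Suppose $\mathbb P_u(\text{hit }v\text{ within }b\text{ steps})\le\delta$ for all distinct $u,v\in V$. Then a walk from $u\in V$ can be coupled with independent bits $(X_v)_{v\in V\setminus\{u\}}$, with $\mathbb P(X_v=0)=e^{-1/2}$, so that the following holds. Except with probability $2|V|e^{-1/(8\delta)}$, every $v\in V\setminus\{u\}$ visited within $b$ steps has $X_v=1$.*

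The next lemma is a form of the Hellinger chain rule (cf. Jayram, 2009).

**Lemma C.2.** *Let $\mathsf P,\mathsf Q$ be laws of a finite discrete sequence. Let $\mathsf P_j,\mathsf Q_j$ be the conditional laws of its $j$-th term given the past, and put $h_j=1-\sum_y\sqrt{\mathsf P_j(y)\mathsf Q_j(y)}$. Then*

$$\mathrm{TV}(\mathsf P,\mathsf Q)\le4\Big(\mathbb E_{\mathsf P}\sum_jh_j\Big)^{1/2}.$$

### C.2. Proof of Theorem 4.1

As in Dinur (2024), we reduce to a communication problem. Markov's inequality gives $b\le2\Delta$, so we may assume $K\le2n\Delta$. Set $a_v=0$ outside $V$.

Divide the run into blocks. A block starts at a visit to $V$, runs for $b$ more steps, and then continues until just before the next visit to $V$. Its *message* consists of the time, the token and the starting agent of the next block. The last message contains the token at time $K$. The hops before the first block give an initial message that does not depend on $\boldsymbol a$. There are at most $m=\lfloor K/b\rfloor+1$ blocks, and each message has $O(S)$ bits.

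Generate each block by Lemma C.1. Abort the run if a block is about to visit an agent with $X_v=0$. For small $c$, the total abort probability is at most $1/10$. Let $\mathsf P_{\boldsymbol a}$ be the resulting law of the messages.

By Markov's inequality, the original output determines $\sum_va_v$ with probability at least $9/10$. Writing $\boldsymbol a^v$ for $\boldsymbol a$ with bit $v\in V$ flipped, we obtain

$$\mathrm{TV}(\mathsf P_{\boldsymbol a},\mathsf P_{\boldsymbol a^v})\ge3/5.\tag{11}$$

Define $\mathsf P_{\boldsymbol a}^v$ by conditioning each block on $X_v=0$, and aborting if a block starts at $v$. This law does not depend on $a_v$.

Fix $\boldsymbol a$ and the preceding messages. Let $M$ be the next message, with law $\nu$, and let $\nu_v$ be its law given $X_v=0$. If $v$ is not the starting agent, the quantity in Lemma C.2 satisfies

$$h_{j,v}\le\tfrac12\mathrm{KL}(\nu_v\|\nu)\le I(X_v;M),$$

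because $\mathbb P(X_v=0)>1/2$. The bits are independent, so $\sum_vI(X_v;M)$ is at most the entropy of $M$, which is $O(S)$. The starting agent contributes at most $1$. Thus $\sum_{v\in V}h_{j,v}=O(S)$.

By Lemma C.2 and Jensen's inequality, every $\boldsymbol a$ satisfies

$$\frac1{|V|}\sum_{v\in V}\mathrm{TV}(\mathsf P_{\boldsymbol a},\mathsf P^v_{\boldsymbol a})\le C\sqrt{mS/|V|}.$$

Average over uniform $\boldsymbol a\in\{0,1\}^V$, and use $\mathsf P^v_{\boldsymbol a}=\mathsf P^v_{\boldsymbol a^v}$ with the triangle inequality. Comparing with (11) gives $m\ge c|V|/S$. ∎

## D. Proofs of the Technical Lemmas

### D.1. Proof of Lemma A.1

Start with any set as the root, and subdivide it for $j=h-1,\dots,0$. Within a level-$(j+1)$ cluster, choose a remaining point $x$. Let $B_p$ be the set of remaining points of that cluster within distance $pA^{j-1}$ of $x$. Take the least $p\ge0$ with $|B_{p+1}|\le(1+\frac1{2\ell})|B_p|$. Make $B_p$ a cluster, discard $B_{p+1}\setminus B_p$, and repeat.

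Since $(1+\frac1{2\ell})^{2\ell^2}\ge2^\ell>n$, we have $p\le2\ell^2$. So the diameter is at most $4\ell^2A^{j-1}\le A^j/2$. The discarded shells give the required separation.

Each level discards at most a $1/(2\ell)$ fraction of the points, so at least half survive all levels. Repeat the construction on the discarded points. At most $\log n+1\le\ell$ rounds are needed. ∎

### D.2. Proof of Lemma A.2

Fix $u\ne v$ and the start of $J$, and observe the walk only on $\{u,v\}$. It alternates between independent stays at the two agents. By (2), the local time of a stay is $\kappa(u,v)\,pG$, where $G$ is geometric with a parameter $p$ that depends on the agent.

A sum of $G$ independent exponentials of mean $p$ is a standard exponential. So Jensen's inequality gives $\mathbb Ee^{\theta pG}\le1/(1-\theta)$ for all $\theta<1$.

Let $Y_1,Y_2,\dots$ be the values of $pG$ for the stays at $v$. Let $X_i$ be the value for the stay at $u$ between $Y_i$ and $Y_{i+1}$. With $\eta=1/\ell$,

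$$\frac{\lambda_v(J)-(1+\eta)\lambda_u(J)}{\kappa(u,v)}\le Y_1+\sup_{j\ge0}\sum_{i\le j}\big(Y_{i+1}-(1+\eta)X_i\big).$$

For $\theta=\eta/(1+\eta)$, each summand has exponential moment at most $1$, and $\mathbb Ee^{\theta Y_1}\le2$. By the maximal inequality, the right side exceeds $10\ell^2$ with probability at most $2e^{-5\ell}$. A union bound over at most $2^{3\ell}$ pairs and start times completes the proof. ∎

### D.3. Proof of Lemma A.3

Fix $u\in F$. For $y\in F\setminus\{u\}$, decompose the walk into excursions from $y$. By (2),

$$\mathbb P_y(\text{hit }x\text{ before }u)\le\frac{\mathbb P(\text{an excursion hits }x)}{\mathbb P(\text{an excursion hits }u)}=\frac{\kappa(y,u)}{\kappa(y,x)}\le\frac12.$$

So an excursion from $x$ that hits $F$ also hits $u$ with conditional probability at least $1/2$. Now apply (2) to $x$ and $u$. ∎

### D.4. Proof of Lemma A.4

Put $w(Z)=1$ at level $0$. At level $j\ge1$, put

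$$w(Z)=\max\Big\{A^j,\ \max_{Z'}w(Z'),\ \beta^{-2}\sum_{Z'}w(Z')\Big\},$$

where $Z'$ ranges over the children of $Z$. We claim that $N(Z)\le\lceil w(Z)/A^j\rceil$, which is at most $2w(Z)/A^j$. By induction, the first term of (4) is at most $\lceil\max_{Z'}w(Z')/A^j\rceil$. For the second term,

$$\frac1B\sum_{Z'}\lceil N(Z')/A\rceil\le\frac1B\sum_{Z'}\frac{2w(Z')}{A^{j-1}}=\frac{\beta^{-2}\sum_{Z'}w(Z')}{A^j}.$$

This proves the claim, so $NA^h\le2w(\text{root})$.

Now descend from the root, according to which term attains the maximum in $w(Z)$. For the first term, stop. For the second, move to a maximizing child. For the third, mark $Z$ and move to all its children. Then $w(\text{root})$ is the sum of $A^j\beta^{-2m}$ over the clusters at which we stop, where $j$ is the cluster's level and $m$ is its number of marked ancestors.

Group these clusters by $(j,m)$. There are at most $(h+1)^2$ groups. A group with one member contributes at most $A^h\le2A\Delta$.

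For a larger group, form $V$ by choosing one agent from each member. Then $\operatorname{sep}(V)>A^{j-1}$. The smallest cluster containing two given points of $V$ is marked. If its level is $i$, their distance lies in $(A^{i-2},A^i]$. Hence $\operatorname{dep}(V)\le2m$, and the group contributes $|V|A^j\beta^{-2m}\le A\Gamma(\beta)$. Summing over the groups proves the lemma. ∎

### D.5. Proof of Lemma B.1

**(a)** Run the method on $\boldsymbol a=\boldsymbol 0$. A *configuration* $\xi_t$ consists of $t$, $i_t$ and the token after hop $t$. Let $C(\xi)$ be the set of agents visited in every positive-probability history that ends in $\xi$. Let $\mathcal C$ consist of $\emptyset$ and these sets for $t\le2K$.

If $v\notin C(\xi_{t-1})$, some history reaches $\xi_{t-1}$ without visiting $v$. Extending it by the actual next hop shows that $C(\xi_t)\setminus C(\xi_{t-1})\subseteq\{i_t\}$.

At a stopping configuration, $C(\xi)=\mathcal V$. Otherwise some stopping history avoids an agent $v$, and it has the same positive probability when $a_v=1$. No output is $\epsilon$-optimal for both instances, which contradicts certification.

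By Markov's inequality, the method stops within $2K$ hops with probability at least $1/2$.

**(b)** Now let $\xi_t$ consist of $t$, $i_t$ and the control bits. Given $\xi_t$, the past and future of the run are independent.

At time $t$, the registers are described by a coefficient matrix $W_t\in\mathbb R^{R\times n}$, which is determined by the past. The final coefficient vector is $\boldsymbol b_t^\top W_t+\boldsymbol e_t^\top$, where $\boldsymbol b_t$ and $\boldsymbol e_t$ are determined by the future. Let $C_t$ be the support of $\boldsymbol b_t^\top W_t$. This vector is the contribution of the first $t$ hops to the output, so hop $t$ changes only its coordinate $i_t$. On an exact run, $(C_t)$ therefore satisfies the conditions of a ledger.

For each configuration, draw $10K$ independent reference copies of $W_t$ from its conditional law. Let $p$ be the probability of exactness given $\xi_t$ and the future. The probability that the run is exact, while no reference copy is exact with the same future, equals $\mathbb E[p(1-p)^{10K}]\le1/(10K)$. Sum over $t$, and fix reference copies for which the total is at most $1/10$.

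With probability at least $2/5$, the run is then exact and, for every $t$, some reference copy $W'$ satisfies

$$\boldsymbol b_t^\top W_t=\boldsymbol 1^\top-\boldsymbol e_t^\top=\boldsymbol b_t^\top W'.$$

The zero set of $\boldsymbol b^\top W'$ is determined by a basis chosen among the columns of $W'$ orthogonal to $\boldsymbol b$. So the row space of $W'$ has at most $(n+1)^R$ supports. Let $\mathcal C$ consist of all these supports, over all reference copies. ∎

### D.6. Proof of Lemma B.2

For distinct $u,v\in U$, put

$$c_{uv}=\pi_u\mathbb P_u(\text{the next visit to }U\text{ is at }v),\qquad c_u=\sum_{v\ne u}c_{uv}.\tag{12}$$

Reversibility gives $c_{uv}=c_{vu}$. By (2), the electrical network with these conductances has effective resistances $\kappa(u,v)$. Foster's theorem (1949) states that conductance times effective resistance, summed over the edges of a connected network, equals the number of vertices minus one. Hence $\sum_uc_u\le2|U|/\operatorname{sep}(U)$.

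Let $u_1,u_2,\dots$ be the successive visits to $U$ after $t$. Given the past, $u_{i+1}\ne u_i$ has probability $p_i=c_{u_i}/\pi_{u_i}$. Therefore $\exp\sum_{i\le j}(\mathbf 1\{u_{i+1}\ne u_i\}-2p_i)$ is a supermartingale. With probability at least $1-e^{-x}$, it never exceeds $e^x$. On that event, $J$ contains at most $1+x+2\sum_uc_u\lambda_u(J)$ arrivals. ∎

### D.7. Proof of Lemma B.3

Call $M\subseteq U$ *fully swept* if some interval $J$, after $t$ and inside the horizon, contains disjoint intervals $(J_u)_{u\in M}$ with $n_u(J_u)\ge(1-\alpha)n_u(J)>0$ for all $u\in M$. We first prove that, for a fixed $M$ of size $m\ge2$,

$$\mathbb P(M\text{ is fully swept})\le2^{\ell+1}\cdot7m\sqrt\Delta\,(3/5)^m.\tag{13}$$

**Runs.** Fix the index of the first arrival in $J$; there are at most $2^{\ell+1}$ choices. From that index on, list the arrivals at agents of $M$, and group them into maximal runs at one agent. Let $z_1,z_2,\dots$ be the agents of these runs.

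The sequence $z$ is a Markov chain with kernel $\Pi(u,v)=c_{uv}/c_u$, where (12) is now taken for the set $M$. By (2), $1/\Delta\le c_u\le1$. Given $z$, the run lengths are independent geometric variables whose parameters depend only on the agent.

Suppose $M$ is fully swept. Call a run at $u$ *proper* if it contains an arrival in $J_u$. We may shorten $J$ so that its last run, say the $N$-th, is proper. Among the first $N$ runs, let $u$ have $N_u\ge1$ runs, of which $O_u$ are improper. The proper runs of $u$ are consecutive among its runs. Its improper runs make up at most an $\alpha$ fraction of its total run length, and this remains true when the last run is counted in full.

Between two consecutive proper runs of $u$ there is a run at another agent. That run lies inside $J_u$, so it is improper. Hence $\sum_uO_u\ge\sum_u(N_u-O_u-1)$, which means

$$\sum_uO_u\ge(N-m)/2.\tag{14}$$

**Repeated runs are unlikely.** Condition on $z_1,\dots,z_N$. There are at most $\prod_u\binom{N_u+1}2\le3^{N-m}$ ways to designate the proper runs. Fix one that satisfies (14).

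Write the run lengths at $u$ as $\lceil E_i/\omega\rceil$, where the $E_i$ are independent standard exponentials and $\omega$ depends on $u$. We have $\frac12(1+y)\le\lceil y\rceil\le1+y$ for $y>0$. So the length condition at $u$ implies one of two alternatives:

- $O_u\le2\alpha N_u$; or
- the improper $E_i$ make up at most a $2\alpha$ fraction of $\sum_iE_i$.

If the run lengths are identically one, the first alternative holds. By the beta–binomial identity, the second has probability $\mathbb P(\mathrm{Bin}(N_u-1,2\alpha)\ge O_u)\le2^{N_u-1}(2\alpha)^{O_u}$. The first implies $O_u\le4\alpha(N_u-1)$. In either case, the length condition at $u$ has probability at most

$$2^{N_u-1}(2\alpha)^{O_u-4\alpha(N_u-1)}.$$

Multiply over $u$, use (14), and sum over the designations. For small $\alpha$, the conditional probability is at most

$$\big(6(2\alpha)^{1/2-4\alpha}\big)^{N-m}\le\gamma^{N-m},\qquad\gamma=1/5.$$

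**Covering with few repeats is unlikely.** It remains to bound the sum of

$$w(z)=\gamma^{N-m}\prod_{i<N}\Pi(z_i,z_{i+1})$$

over all sequences $z_1,\dots,z_N$ that cover $M$. Define

$$F_i=\gamma+(1-\gamma)\,\Pi\big(z_i,M\setminus\{z_1,\dots,z_i\}\big),\qquad G_i=\gamma+(1-\gamma)\,\Pi\big(z_i,M\setminus\{z_i,\dots,z_N\}\big).$$

Both are at most $1$. Since $z$ covers $M$, the two sets in these formulas are disjoint. Hence $F_i+G_i\le1+\gamma$, and $\sqrt{F_iG_i}\le3/5$.

Consider the process that multiplies each transition to an already visited state by $\gamma$ and then normalizes. Its normalizer at step $i$ is $F_i$. Summing over the $m$ starting points gives $\sum_zw(z)/\prod_{i<N}F_i\le m$. The same argument for the reversed sequence $\bar z$ gives $\sum_zw(\bar z)/\prod_{i>1}G_i\le m$.

By reversibility, $w(z)/w(\bar z)=c_{z_N}/c_{z_1}\le\Delta$. The Cauchy–Schwarz inequality now yields

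$$\sum_zw(z)\le\sqrt\Delta\sum_z\sqrt{w(z)w(\bar z)}\le m\sqrt\Delta\,(3/5)^{N-2}.$$

Summing over $N\ge m$ and over the starting index proves (13).

**Sampling.** We may assume that $q$ is large. Draw $m=\lfloor\alpha q\rfloor$ independent uniform points of $U'$, independently of the walk.

Suppose $U'$ is $q$-swept, and fix intervals and a partition that witness this. Discard a sample if it violates (8) or lies in the same part as another sample. The expected discarded fraction is at most $2\alpha$. So with probability at least $1/2$, at most $4\alpha m$ samples are discarded. The remaining samples form a fully swept set.

There are at most $(e/(4\alpha))^{4\alpha m}$ choices for the discarded indices. Conditioning on the samples and applying (13) gives

$$\mathbb P(U'\text{ is }q\text{-swept})\le2^{O(\ell)}\Big(\frac e{4\alpha}\Big)^{4\alpha m}\Big(\frac35\Big)^{(1-4\alpha)m}\le2^{C\ell-cq},$$

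provided $\alpha$ is small enough. ∎

### D.8. Proof of Lemma C.1

Give each $v\in V\setminus\{u\}$ an independent standard exponential budget $e_v$, and set $X_v=\mathbf 1\{e_v\le1/2\}$.

Generate the visits to $V$ one at a time. At stage $i$, for each unvisited $v$, let $p_i(v)$ be the conditional probability that the next visit to $V$ is at $v$ and occurs within the $b$ steps. Put $p_i(v)=0$ for visited $v$. Assign the remaining probability to one additional outcome, which receives a fresh budget.

Decrease all budgets at rates equal to their probabilities until one runs out. Select that outcome, and sample the walk conditionally on it up to its next visit to $V$. By memorylessness, this gives the correct law. The durations $E_i$ of the stages are independent standard exponentials, independent of the walk.

If $v$ is visited, then $e_v=\Lambda_v:=\sum_ip_i(v)E_i$. From any stage, the conditional expectation of the remaining sum $\sum_ip_i(v)$ is the probability of a first visit to $v$ in the remaining time. This is at most $\delta$. Expanding powers gives $\mathbb E(\sum_ip_i(v))^j\le j!\,\delta^j$. Since $p_i(v)\le\delta$,

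$$\mathbb Ee^{\Lambda_v/(4\delta)}\le\mathbb Ee^{\sum_ip_i(v)/(2\delta)}\le2.$$

Thus $\mathbb P(\Lambda_v>1/2)\le2e^{-1/(8\delta)}$. A union bound over $v$ completes the proof. ∎

### D.9. Proof of Lemma C.2

Work under $\mathsf P$. Let $Z_j$ be the square root of the likelihood ratio of $\mathsf Q$ to $\mathsf P$ for the first $j$ terms, and let $m$ be the length of the sequence. Let $\tau$ be the first $j$ with $Z_j>2$, or $m$ if there is none.

Since $\mathbb E[Z_j\mid\text{past}]=Z_{j-1}(1-h_j)$, we have $\mathbb EZ_\tau\ge1-2\,\mathbb E\sum_jh_j$. Also $\mathbb EZ_\tau^2\le1$. Hence $\mathbb E(1-Z_\tau)^2\le4\,\mathbb E\sum_jh_j$. Therefore

$$\mathrm{TV}(\mathsf P,\mathsf Q)=\mathbb E(1-Z_m^2)_+\le2\,\mathbb E|1-Z_\tau|\le4\Big(\mathbb E\sum_jh_j\Big)^{1/2}.\qquad∎$$
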